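# Unified Learning Curves for the NNGP and the NTK

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide network can learn by Bayesian inference, governed by the Neural Network Gaussian Process (NNGP) kernel, or by gradient descent, governed by the Neural Tangent Kernel (NTK). We determine how far apart the generalization rates of these two learners can be. The results cover fully connected, convolutional, residual and recurrent networks, every input distribution, and every square-integrable target. The two learners are always polynomially equivalent. Let their risks decay as $n^{-\beta}$ (Bayes) and $n^{-\gamma}$ (gradient descent, with $n$ samples and training time at most $n$). For smooth activations, $\beta=\gamma$ on every task, and for fully connected networks this property characterizes smoothness. For ReLU, the attainable pairs in $[0,1]^2$ are exactly those with
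$$\frac{\beta(3-2\beta)}{3-2\beta^2}\le\gamma\le3\beta .$$
The proofs rest on an inequality that bounds the NTK by the NNGP kernel. It comes from the short-time behavior of a kernel that unifies the two.

**Keywords:** Neural Network Gaussian Process, Neural Tangent Kernel, Unified Neural Kernel, Learning Curves, Gradient Descent, Bayesian Inference

## 1. Introduction

Infinite width turns one neural architecture into two learning algorithms. Conditioning the random initialization on data gives Gaussian process regression with the NNGP kernel [1, 2]. Running gradient descent from the same initialization gives a linear flow with the NTK [3, 4]. The two algorithms make different predictions [5], and their measured accuracies differ [6].

Zhang, Chen, Tian and Lu [7] view the NNGP as a zero-order kernel and the NTK as a first-order one. Motivated by the empirical gap, they propose a Unified Neural Kernel (UNK) to join them: an exponentially damped inner product of gradients taken at two times. Avidan, Li and Sompolinsky [8] derive a kernel of this form from Langevin dynamics. A path between two kernels, however, leaves the underlying question open. *Can one learner generalize much better than the other, and if so, by how much?*

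**Table 1.** Comparisons between the NNGP and the NTK.

| Property | Earlier work | This paper |
|---|---|---|
| Kernels | NNGP $\preceq$ NTK; spectra for uniform inputs on spheres [12, 13, 14] | Reverse inequality on arbitrary inputs (Theorem 1) |
| Sample complexity | Each kernel separately, from its spectrum [16, 17] | Polynomial equivalence (Theorem 2) |
| Exponents, smooth activations | No general result known to us | Always equal, and smoothness is necessary (Corollary 2, Theorem 5) |
| Exponents, ReLU | Particular tasks [16, 17] | The exact attainable region (Theorems 3 and 4) |

This paper answers the question for regression with noisy labels, as summarized in Table 1. We use a unified kernel whose initial value is the NTK and whose time integral is the NNGP kernel. If it cannot fall quickly near time zero, the NTK cannot be much larger than the NNGP kernel in any direction. We prove that it cannot, and convert this into bounds on learning curves. For ReLU, gradient descent always retains at least $(3+\sqrt3)/6\approx79\%$ of the Bayesian exponent and can at most triple it. Both extremes occur.

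Section 2 sets up the kernels and learners and reviews earlier work. Section 3 presents the reverse inequality. Section 4 derives the convergence rates and shows that they are tight. Section 5 concludes. All proofs are in the appendix.

## 2. Preliminary

For kernels or operators, $K\preceq K'$ means that $K'-K$ is positive semidefinite (PSD). Kernels are assumed measurable, with separable reproducing kernel Hilbert space (RKHS). We write $K_0$ for the NNGP kernel and $K_1$ for the NTK, and $\mathcal H_0,\mathcal H_1$ for their RKHSs. Given an input distribution $P$, the norm of $L^2(P)$ is $\|\cdot\|$, the integral operator of $K_i$ on $L^2(P)$ is $T_i$, and $\mu_j(T_i)$ is its $j$-th largest eigenvalue. The constants $c,C>0$ may change from line to line.

### 2.1 NNGP and NTK

An *architecture* is a finite list of nodes, each a function of the input $x\in\mathcal X$, formed as follows.

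- An *input node* is a bounded map $\iota:\mathcal X\to\ell^2$, such as a patch, a token, or a constant used for a bias.
- A *pre-activation* $\mathbf W\boldsymbol s$ applies a Gaussian weight matrix to an input node or a produced variable. A matrix may be reused on nodes of the same type.
- A *produced variable* $\phi(\boldsymbol h_1,\dots,\boldsymbol h_k)$ applies an activation coordinatewise to pre-activations.
- A linear combination of nodes of one type is again a node of that type.

Each activation is either the ReLU $\sqrt2\max(\cdot,0)$ or is *smooth*, meaning $C^\infty$ with polynomially bounded derivatives of every order. The output is a pre-activation. These rules cover convolution, average pooling, skip connections, recurrence and smooth gating. An architecture is *smooth* if all its activations are. Examples of smooth activations are tanh, softplus, GELU and SiLU.

**Neural Network Gaussian Process.** A *variable* is a node evaluated at an input. Take two initializations with entrywise correlation $\rho\in[0,1]$. The infinite-width covariance $\Sigma_\rho$ between variables of one type in the two networks is bilinear, equals the $\ell^2$ inner product on input nodes, and satisfies
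$$\Sigma_\rho(\mathbf W\boldsymbol s,\tilde{\mathbf W}\tilde{\boldsymbol s})=\mathbb 1_{\mathbf W=\tilde{\mathbf W}}\ \rho\,\Sigma_\rho(\boldsymbol s,\tilde{\boldsymbol s}),\qquad \Sigma_\rho\big(\phi(\boldsymbol h),\tilde\phi(\tilde{\boldsymbol h})\big)=\mathbb E_\rho\big[\phi(Z)\tilde\phi(\tilde Z)\big].\tag{1}$$
Here $(Z,\tilde Z)$ is centered Gaussian, with marginal covariances $\Sigma_1(\boldsymbol h,\boldsymbol h)$ and $\Sigma_1(\tilde{\boldsymbol h},\tilde{\boldsymbol h})$ and cross-covariance $\Sigma_\rho(\boldsymbol h,\tilde{\boldsymbol h})$. The kernel $K_0$ is $\Sigma_1$ at the output.

**Neural Tangent Kernel.** The tangent covariance $\Gamma$ is bilinear, vanishes on input nodes, and satisfies
$$\begin{aligned}\Gamma(\mathbf W\boldsymbol s,\tilde{\mathbf W}\tilde{\boldsymbol s})&=\mathbb 1_{\mathbf W=\tilde{\mathbf W}}\,(\Sigma_1+\Gamma)(\boldsymbol s,\tilde{\boldsymbol s}),\\ \Gamma\big(\phi(\boldsymbol h),\tilde\phi(\tilde{\boldsymbol h})\big)&=\sum_{a,b}\Gamma(\boldsymbol h_a,\tilde{\boldsymbol h}_b)\,\mathbb E_1\big[\partial_a\phi(Z)\,\partial_b\tilde\phi(\tilde Z)\big].\end{aligned}\tag{2}$$
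The kernel $K_1$ is $\Gamma$ at the output. These are the standard infinite-width recursions [3, 9, 10], and we take them as definitions.

**The two learners.** A *task* is a distribution $P$ on $\mathcal X$ together with a target $f^*\in L^2(P)$. The data are $n$ independent pairs with $x_i\sim P$ and $y_i=f^*(x_i)+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussians, and $\sigma>0$ is fixed. Each learner returns one random function.

- *Bayesian inference* draws $f$ from the posterior of the prior $\mathcal{GP}(0,K_0)$. Its risk is $\mathcal B_n=\mathbb E\|f-f^*\|^2$.
- *Gradient descent* draws $f_0\sim\mathcal{GP}(0,K_0)$ and follows
$$\partial_tf_t=-\frac1n\sum_{i=1}^nK_1(\cdot,x_i)\big(f_t(x_i)-y_i\big).$$
Its risk is $\mathcal G_n(t)=\mathbb E\|f_t-f^*\|^2$.

These are the usual infinite-width limits of the two procedures [4, 11]. We put $\mathcal G_n=\inf_{0\le t\le n}\mathcal G_n(t)$. The time budget corresponds to $O(n)$ full-batch steps of constant size, and matches the ridge $\sigma^2/n$ implicit in the posterior.

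The *exponent* of a bounded curve $r$, capped at the parametric rate, is
$$\operatorname{ex}(r)=\sup\{b\in[0,1]: r(n)=O(n^{-b})\}.$$
Throughout, $\beta=\operatorname{ex}(\mathcal B_n)$ and $\gamma=\operatorname{ex}(\mathcal G_n)$.

### 2.2 Related Studies

The sharpest earlier comparisons rely on symmetry. Bietti and Bach [12] computed both spectra for fully connected ReLU networks on the sphere. Geifman et al. [13] treated convolutional networks on products of spheres. Holzmüller and Schölpple [14] covered activations with one singular point, where the two RKHSs are typically Sobolev spaces one order apart. They also showed that for smooth activations both RKHSs lie in every Sobolev space. In these settings the two operators share their eigenfunctions. For general data they need not commute. Qadeer et al. [15] compared the finite-width conjugate and tangent kernels in regression and classification, with bounds that depend on the particular problem.

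Learning curves for a single kernel are well studied. Bordelon et al. [16] predicted them from the spectrum, and Jin et al. [17] proved rates under power-law assumptions on the spectrum and target. We assume nothing about eigenvalues, eigenfunctions or target smoothness. Our risk estimates adapt the leave-one-out arguments of Zhang [18] and of Mourtada and Rosasco [19].

The unified kernel below has the form proposed in [7] and is the stationary case of the kernel in [8]. We use none of the theorems of [7]. In particular, the NNGP kernel appears here as a time integral, as in [8], rather than as a long-time limit.

## 3. The Unified Kernel

At the output node, define
$$K_{\rm UNK}(\tau)=-\frac{\mathrm d}{\mathrm d\tau}\Sigma_{e^{-\tau}},\qquad\tau\ge0 .$$
Its finite-width counterpart is $e^{-\tau}\,\mathbb E\langle\nabla f(x;\Theta_0),\nabla f(x';\Theta_\tau)\rangle$, where the standard Gaussian parameter vectors $\Theta_0,\Theta_\tau$ have correlation $e^{-\tau}$.

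### 3.1 The Reverse Inequality

**Definition 1.** An architecture is *$\alpha$-regular*, for $\alpha>0$, if there is $A\ge\max\{1,\sup_xK_1(x,x)\}$ such that for every $R>0$ some PSD kernel $E_R$ satisfies
$$K_0\preceq K_1\preceq R\,K_0+E_R,\qquad \sup_xE_R(x,x)\le AR^{-\alpha}.\tag{3}$$

**Theorem 1.** *For every architecture there are PSD kernels $Q_1,Q_2,\dots$ with the following properties.*

(i) *We have $K_{\rm UNK}(\tau)=\sum_ppe^{-p\tau}Q_p$, and*
$$K_1=K_{\rm UNK}(0)=\sum_ppQ_p,\qquad K_0=\int_0^\infty K_{\rm UNK}(\tau)\,\mathrm d\tau=\sum_pQ_p .$$

(ii) *The architecture is $\frac12$-regular, with $E_R=\sum_{p>R}pQ_p$.*

(iii) *If it is smooth, it is $\alpha$-regular for every $\alpha>0$.*

Part (i) is the infinite-width form of the Gaussian covariance identity [20], and its two endpoint relations appear in [8]. The new content is (ii) and (iii). The constant $A$ depends on the inputs only through the bound on the input nodes, so no dimension or separation condition enters.

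The key step shows that the diagonal of $K_{\rm UNK}(0)-K_{\rm UNK}(\tau)$ is $O(\sqrt\tau)$. The difficulty is that pooling and weight sharing can make a pre-activation nearly degenerate, which places it at the kink of the ReLU. An interpolation inequality shows that a ReLU at most doubles the relevant seminorm, whatever the variance. This parallels the boundedness of $u\mapsto|u|$ on $H^s$ for $0\le s<3/2$ [21]. The full proof is in Appendix A.

### 3.2 Examples and Corollaries

**Example related to eigenvalues.** Weyl's inequality and (3) give $\mu_j(T_1)\le R\mu_j(T_0)+AR^{-\alpha}$. Balancing the two terms yields the following.

**Corollary 1.** *For an $\alpha$-regular architecture, every $P$ and every $j$,*
$$\mu_j(T_0)\le\mu_j(T_1)\le2A^{1/(1+\alpha)}\mu_j(T_0)^{\alpha/(1+\alpha)}.$$

Thus each NTK eigenvalue is at most a constant times the cube root of the matching NNGP eigenvalue. Taking $P$ empirical covers the normalized Gram matrices of any dataset, including their smallest eigenvalues.

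**Example related to fully connected networks.** Let $\phi$ be Lipschitz and nonconstant, with $\mathbb E\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. Let $\hat\phi_p$ be its normalized Hermite coefficients and $\kappa(\theta)=\sum_p\hat\phi_p^2\theta^p$ its dual activation [9]. On unit inputs, the bias-free network with $L\ge1$ hidden layers has $K_i(x,x')=k_i^{(L)}(\langle x,x'\rangle)$, where
$$k_0^{(0)}=k_1^{(0)}=\theta,\qquad k_0^{(l)}=\kappa\big(k_0^{(l-1)}\big),\qquad k_1^{(l)}=k_0^{(l)}+\kappa'\big(k_0^{(l-1)}\big)\,k_1^{(l-1)}.\tag{4}$$
All our tightness results use these networks.

## 4. Convergence and Tightness

### 4.1 Convergence of the Two Learners

We begin with a finite-sample comparison.

**Theorem 2.** *Let the architecture be $\alpha$-regular. There is $C=C(A,\alpha,\sigma)$ such that the following hold for every task with $\|f^*\|\le1$ and every $\varepsilon\in(0,1]$.*

(i) *If $\mathcal G_n(t)\le\varepsilon$ for some $n$ and some $t>0$, then $\mathcal B_m\le C\varepsilon$ for all $m\ge(t/\varepsilon)^{1+1/\alpha}$.*

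(ii) *If $\mathcal B_n\le\varepsilon$, then $\mathcal G_m(n/\varepsilon)\le C\varepsilon$ for all $m\ge n\,\varepsilon^{-(2+\alpha)/(1+\alpha)}$.*

The constant does not depend on the task, so the theorem applies to families of tasks of growing dimension. Gradient descent learns such a family with polynomial time and samples if and only if Bayesian inference learns it with polynomially many samples. Part (i) is the direction that requires the reverse inequality.

The exponents obey sharper bounds.

**Theorem 3.** *For an $\alpha$-regular architecture and every task,*
$$\frac{\beta(1+\alpha-\beta)}{1+\alpha-\beta^2}\le\gamma\le\Big(1+\frac1\alpha\Big)\beta .$$
*In particular, every architecture satisfies*
$$\frac{\beta(3-2\beta)}{3-2\beta^2}\le\gamma\le3\beta.\tag{5}$$

**Corollary 2.** *For a smooth architecture, $\beta=\gamma$ on every task. The same exponent is obtained by gradient descent stopped at $t=n$, by its average over initializations, and by the posterior mean.*

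For smooth activations, then, no dataset can give the two learners different scaling exponents. Appendices B and C contain the proofs.

### 4.2 Tightness

For ReLU, no further relation between the exponents holds.

**Theorem 4.** *Consider the ReLU network (4) of any depth $L\ge1$, and let $(\beta_*,\gamma_*)\in[0,1]^2$ satisfy (5). Some task on the unit sphere of $\ell^2$, with $|f^*|\le1$, has $(\beta,\gamma)=(\beta_*,\gamma_*)$. Tasks on finite-dimensional spheres come arbitrarily close to this pair. If $\gamma_*<\beta_*$, both statements remain true with unlimited training time.*

The two boundaries have different causes.

- **Bayes wins** when the data mix a low-dimensional set with many rare inputs. Learning the rare inputs takes long training, during which the NTK fits label noise on the low-dimensional set. The ratio $\gamma/\beta$ reaches its minimum $(3+\sqrt3)/6$ at $\beta=(3-\sqrt3)/2$.
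- **Gradient descent wins** when the target oscillates between nearby inputs. At spacing $r$, such an oscillation has variance of order $r$ under the NTK and $r^3$ under the NNGP. The pair $(\beta,\gamma)=(1/3,1)$ occurs already on a circle.

Theorem 4 also shows that the power $1+1/\alpha=3$ in Theorem 2(i) is optimal for ReLU. A power $k$ would imply $\beta\ge\gamma/(k(1+\gamma))$, and taking $\gamma=3\beta\to0$ forces $k\ge3$.

Finally, smoothness is necessary in Corollary 2.

**Theorem 5.** *For the network (4), $\beta=\gamma$ holds for every task on the unit sphere of $\ell^2$ if and only if $\hat\phi_p=O(p^{-m})$ for every $m$.*

This decay implies $\phi\in C^\infty$. Hence leaky ReLU, ELU, SELU and hard tanh all admit tasks that separate the two learners. Theorems 4 and 5 are proved in Appendices D and E.

## 5. Conclusions

The short-time behavior of the unified kernel controls the statistical gap between Bayesian inference and gradient descent. The two are polynomially equivalent. Their exponents coincide for smooth activations, and for ReLU they fill exactly the region (5).

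These results concern infinite width, fixed depth, squared loss and a fixed positive noise level. Batch normalization, softmax attention and transposed weight sharing lie outside our rules. Theorems 2 and 3 use only (3), so they extend to any architecture for which that inequality is verified.

# Appendix

## A. Full Proof of Theorem 1

**Step 1: expansion.** We show by induction along the list of nodes that
$$\Sigma_\rho=\sum_{p\ge0}\rho^pQ_p\qquad(0\le\rho\le1)$$
on variables of each type, with every $Q_p$ PSD, and with $Q_0=0$ on pre-activations.

The claim is trivial for input nodes and is preserved by linear combinations. On nodes $\mathbf W\boldsymbol s$, the kernel $Q_p$ is block diagonal in $\mathbf W$, with blocks given by $Q_{p-1}$ of the arguments.

Now take finitely many variables of the form $\phi(\boldsymbol h)$. On the finitely many pre-activation variables that they use, factor $Q_p(h,\tilde h)=\langle h_p,\tilde h_p\rangle$ in a Euclidean space. With independent standard Gaussian vectors $G_p,G_p'$, set
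$$Z(h)=\sum_p\langle h_p,G_p\rangle,\qquad \tilde Z(h)=\sum_p\big\langle h_p,\ \rho^pG_p+\sqrt{1-\rho^{2p}}\,G'_p\big\rangle .$$
These have the covariances required in (1). Give a product of Hermite polynomials, of degree $d_p$ in $G_p$, the grade $\sum_ppd_p$. Let $\Pi_p$ be the orthogonal projection onto grade $p$. Mehler's formula gives
$$\mathbb E_\rho[\phi(Z)\tilde\phi(\tilde Z)]=\sum_p\rho^p\,\mathbb E\big[\Pi_p\phi(Z(\boldsymbol h))\ \Pi_p\tilde\phi(Z(\tilde{\boldsymbol h}))\big],$$
and each coefficient is a Gram kernel.

**Step 2: derivative.** Let a dot denote $\partial_\rho$. For $\rho<1$, the Gaussian interpolation formula (Price's theorem [22]) gives
$$\partial_\rho\,\mathbb E_\rho[\phi(Z)\tilde\phi(\tilde Z)]=\sum_{a,b}\dot\Sigma_\rho(\boldsymbol h_a,\tilde{\boldsymbol h}_b)\,\mathbb E_\rho[\partial_a\phi(Z)\,\partial_b\tilde\phi(\tilde Z)].\tag{6}$$
It extends to ReLU by mollifying the integrated identity. Indeed, a ReLU argument of positive variance is almost surely nonzero, and one of zero variance has $\dot\Sigma_\rho=0$.

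As $\rho\uparrow1$ we have $\tilde Z(h)\to Z(h)$ in $L^2$. By induction, $\lim_{\rho\uparrow1}\dot\Sigma_\rho$ therefore exists and obeys (2). Hence $\Gamma=\sum_ppQ_p$, by monotone convergence on the diagonal and Cauchy–Schwarz off it. This proves (i). The same induction bounds $\Sigma_1(v,v)$ and $\Gamma(v,v)$ for every variable $v$, uniformly in the input.

**Step 3: the seminorm.** Define
$$[v]^2=\sup_{0\le\rho<1}\frac{\sum_pp(1-\rho^p)Q_p(v,v)}{\sqrt{1-\rho}}=\sup_{0\le\rho<1}\frac{\Gamma(v,v)-\rho\dot\Sigma_\rho(v,v)}{\sqrt{1-\rho}}.$$
Choosing $\rho=e^{-1/R}$ shows that
$$\sum_{p>R}pQ_p(v,v)\le2[v]^2R^{-1/2}\qquad(R>0).\tag{7}$$
We bound $[v]$ uniformly in the input, by induction.

*Inputs and linear combinations.* Input nodes have $[v]=0$. Since $[\cdot]$ is a supremum of seminorms, it satisfies the triangle inequality.

*Weights.* For $p\ge1$ we have $(p+1)(1-\rho^{p+1})\le4p(1-\rho^p)$. Thus $[\mathbf W\boldsymbol s]^2\le\Sigma_1(\boldsymbol s,\boldsymbol s)+4[\boldsymbol s]^2$.

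*ReLU.* Let $\boldsymbol s=\phi(\boldsymbol h)$, $m_0=\Sigma_1(\boldsymbol h,\boldsymbol h)$ and $m_1=\Gamma(\boldsymbol h,\boldsymbol h)\ge m_0$. If $m_0=0$, then $[\boldsymbol s]=0$. Otherwise, (7) gives $m_1\le Rm_0+2[\boldsymbol h]^2R^{-1/2}$. The choice $R=m_1/(2m_0)$ yields the interpolation inequality
$$m_1^{3/2}m_0^{-1/2}\le6[\boldsymbol h]^2.\tag{8}$$
The correlation $\theta=\Sigma_\rho(\boldsymbol h,\boldsymbol h)/m_0$ lies in $[0,1]$ and satisfies $1-\theta\le(1-\rho)m_1/m_0$. By (6),
$$\dot\Sigma_\rho(\boldsymbol s,\boldsymbol s)=\dot\Sigma_\rho(\boldsymbol h,\boldsymbol h)\Big(1-\frac{\arccos\theta}\pi\Big).$$
Now use $\arccos\theta\le\frac\pi2\sqrt{1-\theta}$, $\dot\Sigma_\rho(\boldsymbol h,\boldsymbol h)\le m_1$ and (8):
$$\Gamma(\boldsymbol s,\boldsymbol s)-\rho\dot\Sigma_\rho(\boldsymbol s,\boldsymbol s)\le\Big([\boldsymbol h]^2+\tfrac12m_1^{3/2}m_0^{-1/2}\Big)\sqrt{1-\rho}\le4[\boldsymbol h]^2\sqrt{1-\rho}.$$
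So $[\boldsymbol s]\le2[\boldsymbol h]$.

*Smooth activations.* Let $\boldsymbol s=\phi(\boldsymbol h_1,\dots,\boldsymbol h_k)$ and $F_{ab}(\rho)=\mathbb E_\rho[\partial_a\phi(Z)\partial_b\phi(\tilde Z)]$. Applying (6) to the derivatives of $\phi$ shows that $F_{ab}$ is bounded and Lipschitz in $\rho$, uniformly in the input. By Cauchy–Schwarz,
$$|\Gamma(\boldsymbol h_a,\boldsymbol h_b)-\rho\dot\Sigma_\rho(\boldsymbol h_a,\boldsymbol h_b)|\le[\boldsymbol h_a][\boldsymbol h_b]\sqrt{1-\rho}.$$
Since $\dot\Sigma_\rho(\boldsymbol s,\boldsymbol s)=\sum_{a,b}\dot\Sigma_\rho(\boldsymbol h_a,\boldsymbol h_b)F_{ab}(\rho)$, these facts bound $[\boldsymbol s]$ uniformly.

At the output, $\sum_pQ_p\preceq\sum_ppQ_p\preceq R\sum_pQ_p+E_R$. Together with (7), this proves (ii).

**Step 4: smooth architectures.** Differentiate (6) repeatedly. Each $\rho$-derivative of $\Sigma_\rho$ at an activation node is a polynomial in two kinds of terms: derivatives of $\Sigma_\rho$ at earlier nodes, and uniformly bounded Gaussian expectations of derivatives of activations. By induction, every derivative is bounded uniformly in $\rho<1$ and in the inputs. Therefore $\sup_x\sum_pp^{1+\alpha}Q_p(x,x)<\infty$ for every $\alpha$, and Markov's inequality gives (iii). $\square$

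## B. Risk Estimates

Let $K$ be a kernel with $K(x,x)\le A$, RKHS $\mathcal H$, and operator $T$ with eigenvalues $\mu_j$. For $u>0$, define
$$q(e,u)=\langle e,(I+uT)^{-1}e\rangle=\min_{g\in\mathcal H}\Big\{\|e-g\|^2+\frac{\|g\|_{\mathcal H}^2}u\Big\},\tag{9}$$
$$V(u)=\sum_j\frac{\mu_j}{1+u\mu_j},\qquad N(u)=\#\{j:\mu_j\ge1/u\}.$$
Let $e$ be a random function, independent of the sample, with $\mathbb E\|e\|^2<\infty$. Put $a(u)=\mathbb E\,q(e,u)$. Then $a(u)$ is nonincreasing and $u\,a(u)$ is nondecreasing.

Let $\mathbf K$ and $\mathbf e$ be the Gram matrix and the values of $e$ on $m$ independent inputs. Apply (9) to the empirical measure and insert the population minimizer. This gives
$$\tfrac1m\,\mathbb E\,\mathbf e^\top(I+s\mathbf K)^{-1}\mathbf e\le a(ms).\tag{10}$$

On $n$ inputs, consider the smoother $\mathsf L\mathbf y=\sum_i(\psi(\mathbf K)\mathbf y)_iK(\cdot,x_i)$. The filter is either $\psi(\mu)=s/(1+s\mu)$ (ridge) or $\psi(\mu)=(1-e^{-s\mu})/\mu$ (flow). Both satisfy
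$$\psi(\mu)\ge\frac s{1+s\mu},\qquad\mu\,\psi(\mu)^2\le\frac{2s}{1+s\mu}.\tag{11}$$
Set $\mathrm{Bias}=\mathbb E\|e-\mathsf L\mathbf e\|^2$ and $\mathrm{Var}=\mathbb E\|\mathsf L\xi\|^2$, with $\xi$ standard Gaussian.

**Lemma 1.** *Let $u=ns$ and $\Lambda=1+2As$. For either filter:*

(a) $\mathrm{Bias}\le\Lambda^2a(u)$;

(b) $a(u')\le\mathrm{Bias}+2u\,a(u)/u'$ *for all $u'>0$;*

(c) $N(u)/(4n\Lambda^2)\le\mathrm{Var}\le2\Lambda s\,V(u)$.

*Proof.* Let $x_0$ be an independent test point, $\Phi_i=K(\cdot,x_i)$, and $S=\sum_{i=1}^n\Phi_i\otimes\Phi_i$. A superscript $+$ means that $x_0$ has been added to the sample.

(a) For the flow, let $g_r,g_r^+$ be the fits to $e$ with parameter $r\le s$. Let $\epsilon_r=e(x_0)-g^+_r(x_0)$. The residual vector of $g_r^+$ is $\exp(-r\mathbf K^+)\mathbf e^+$. Exchangeability and (10) give
$$\mathbb E\epsilon_r^2\le a((n+1)r)\le(s/r)\,a(u).$$
The difference $g^+_r-g_r$ starts at zero and has derivative $-S(g_r^+-g_r)+\epsilon_r\Phi_0$. Hence $|g_s^+(x_0)-g_s(x_0)|\le A\int_0^s|\epsilon_r|\,\mathrm dr$. By Minkowski's inequality,
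$$\sqrt{\mathrm{Bias}}\le\sqrt{a(u)}\Big(1+A\int_0^s\sqrt{s/r}\,\mathrm dr\Big)=\Lambda\sqrt{a(u)}.$$
For the ridge, $\mathbb E\epsilon_s^2\le a(u)$ in the same way. The normal equations give $g_s^+-g_s=s\,\epsilon_s(I+sS)^{-1}\Phi_0$, so the test error is at most $(1+As)|\epsilon_s|$.

(b) By (11) and (10),
$$\mathbb E\|\mathsf L\mathbf e\|_{\mathcal H}^2=\mathbb E\,\mathbf e^\top\mathbf K\psi(\mathbf K)^2\mathbf e\le2u\,a(u).$$
Use $g=\mathsf L\mathbf e$ in (9).

(c) We have $\mathrm{Var}=\mathbb E\langle\Phi_0,S\psi(S)^2\Phi_0\rangle$. By (11), the Sherman–Morrison formula and exchangeability,
$$\mathrm{Var}\le2\Lambda s\,\mathbb E\langle\Phi_0,(I+sS^+)^{-1}\Phi_0\rangle=\frac{2\Lambda s}{n+1}\,\mathbb E\operatorname{tr}\big[\mathbf K^+(I+s\mathbf K^+)^{-1}\big].$$
Applying (10) to $e\sim\mathcal{GP}(0,K)$, for which $a=V$, gives the upper bound.

For the lower bound, let $(\mu_j,\varphi_j)$ be the eigenpairs of $\mathbb E\,\Phi_0\otimes\Phi_0$ on $\mathcal H$. Let $U=(I+s\sum_{i=1}^{n-1}\Phi_i\otimes\Phi_i)^{-1}$. The same three tools give
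$$\mathrm{Var}\ge ns^2\,\mathbb E\langle\Phi_0,(I+sS)^{-1}\Phi_n\rangle^2\ge\frac{ns^2}{\Lambda^2}\,\mathbb E\langle\Phi_0,U\Phi_n\rangle^2\ge\frac{ns^2}{\Lambda^2}\sum_j\mu_j^2\,\mathbb E\langle\varphi_j,U\varphi_j\rangle^2 .$$
Since $\langle\varphi_j,U\varphi_j\rangle\ge\langle\varphi_j,U^{-1}\varphi_j\rangle^{-1}$, Jensen's inequality bounds the last expectation below by $(1+u\mu_j)^{-2}$. Each $j$ with $u\mu_j\ge1$ thus contributes at least $1/(4n\Lambda^2)$. $\square$

From now on, $e=f^*-f_0$ with $f_0\sim\mathcal{GP}(0,K_0)$, and a subscript $i$ refers to $K_i$. Then
$$a_i(u)=q_i(f^*,u)+\operatorname{tr}\big[T_0(I+uT_i)^{-1}\big].$$
Since $T_0\preceq T_1$,
$$a_0=q_0(f^*,\cdot)+V_0,\qquad q_1(f^*,\cdot)\le a_1\le q_1(f^*,\cdot)+V_1,\qquad a_1\le a_0.\tag{12}$$

Gradient descent returns $f_0+\mathsf L(\mathbf e+\sigma\xi)$, with the flow filter, $K=K_1$ and $s=t/n$. Its risk is $\mathrm{Bias}+\sigma^2\mathrm{Var}$.

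By Gaussian conditioning, a posterior draw is $f_0+\mathsf L(\mathbf e+\sigma\xi-\sigma\xi')$, with the ridge filter, $K=K_0$, $s=\sigma^{-2}$ and an independent copy $\xi'$ of $\xi$. Its risk is $\mathrm{Bias}+2\sigma^2\mathrm{Var}$.

Lemma 1 and the monotonicity of $a(u)$ and $u\,a(u)$ now give the following for all $M>0$. The constants depend only on $A$ and $\sigma$.
$$\mathcal B_n\le Ca_0(n),\qquad a_0(Mn)\le\mathcal B_n+\tfrac CMa_0(n),\tag{13}$$
$$\mathcal G_n(t)\le C\big[a_1(t)+\tfrac tnV_1(t)\big]\qquad(t\le n),\tag{14}$$
$$a_1(Mt)\le\mathcal G_n(t')+\tfrac2Ma_1(t)\qquad(t'\le t),\tag{15}$$
$$\mathcal G_n(t')\ge c\,N_1(t)/n\qquad(t\le n,\ t'\ge t).\tag{16}$$
In (16) we also used that the variance of the flow increases with time.

**Lemma 2.** *Under (3), for all $u,R>0$,*
$$a_0(u^{1+1/\alpha})\le2A^{1/\alpha}a_1(u),\qquad V_1(u)\le R\,V_0(uR)+AR^{-\alpha}.$$

*Proof.* Let $E$ be the integral operator of $E_R$, so that $\|E\|\le\operatorname{tr}E\le AR^{-\alpha}$. For $R=(Au)^{1/\alpha}$ we get $I+uT_1\preceq2(I+uRT_0)$. Inverting gives $a_0(uR)\le2a_1(u)$. The first claim follows because $u\,a_0(u)$ is nondecreasing.

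For any $R$, monotonicity of eigenvalues gives
$$V_1(u)\le\operatorname{tr}\big[(RT_0+E)(I+uRT_0+uE)^{-1}\big]\le R\operatorname{tr}\big[T_0(I+uRT_0)^{-1}\big]+\operatorname{tr}E.\qquad\square$$

## C. Full Proofs of Theorems 2 and 3 and Corollary 2

**Theorem 2.** Note that $a_i\le1+A$.

(i) Inequality (15) with $M=1/\varepsilon$ gives $a_1(t/\varepsilon)\le C\varepsilon$. Apply Lemma 2 and then (13).

(ii) Put $t=n/\varepsilon$, so that $t\le m$. By (13), $a_0(t)\le C\varepsilon$, and by (12) this also bounds $a_1(t)$ and $V_0(t)$. Lemma 2 with $R=\varepsilon^{-1/(1+\alpha)}\ge1$ gives $V_1(t)\le C\varepsilon^{\alpha/(1+\alpha)}$. Since $t/m\le\varepsilon^{1/(1+\alpha)}$, the claim follows from (14). $\square$

**Theorem 3.** We first show that
$$\beta=\operatorname{ex}(a_0),\qquad\gamma\le\operatorname{ex}(a_1).\tag{17}$$
Suppose that $a(Mn)\le C'n^{-b}+\frac CMa(n)$ for all $M$ and $n$, where $b<1$. Choose an integer $M\ge2$ with $CM^{b-1}\le\frac12$. Then $w_k=M^{kb}a(M^k)$ satisfies $w_{k+1}\le C'M^b+w_k/2$, so it is bounded. By monotonicity, $a(u)=O(u^{-b})$. Applying this to (13), and to (15) with $t=n$, proves (17). This step does not use the upper bound in (3).

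Lemma 2 gives $\operatorname{ex}(a_1)\le(1+1/\alpha)\operatorname{ex}(a_0)$, which is the upper bound on $\gamma$.

For the lower bound, we may assume $\beta>0$. Let $0<b<\beta$. Then $a_1(u)$ and $V_0(u)$ are $O(u^{-b})$. Lemma 2 with $R=t^{b/(1+\alpha-b)}$ gives
$$V_1(t)=O(t^{-\eta}),\qquad\eta=\frac{\alpha b}{1+\alpha-b}\le b.\tag{18}$$
Take $t=n^{1/(1+b-\eta)}\le n$ in (14). Both terms are $O(t^{-b})$, so
$$\gamma\ge\frac b{1+b-\eta}=\frac{b(1+\alpha-b)}{1+\alpha-b^2}.$$
Let $b\uparrow\beta$. $\square$

**Corollary 2.** Letting $\alpha\to\infty$ above gives $\gamma=\beta=\operatorname{ex}(a_1)$, and (18) gives $\operatorname{ex}(V_1)\ge\beta$. By (14), $\mathcal G_n(n)$ has exponent at least $\beta$. It is at most $\beta$ because $\mathcal G_n(n)\ge\mathcal G_n$.

Averaging cannot increase the risk, so both mean predictors have exponent at least $\beta$. Conversely, suppose that the mean predictor for $K_i$ has risk $O(n^{-b})$, with $0<b<1$. This risk is $\mathrm{Bias}+\sigma^2\mathrm{Var}$ for $e=f^*$. Lemma 1(b) and the iteration above give $q_i(f^*,u)=O(u^{-b})$. Lemma 1(c) gives $N_i(u)=O(u^{1-b})$, hence $\mu_j(T_i)=O(j^{-1/(1-b)})$ and $V_i(u)=O(u^{-b})$. By (12), $b\le\operatorname{ex}(a_i)=\beta$. $\square$

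## D. Full Proof of Theorem 4

Write $k_i=k_i^{(L)}$, $\nu_0=3$ and $\nu_1=1$. Here $\lesssim$ and $\gtrsim$ denote inequalities for large arguments, up to task-dependent constants and powers of the logarithm.

### D.1 Three tools

**Local expansion.** For ReLU, $\kappa(1)=1$ and $\kappa'(\theta)=\frac12+\frac1\pi\arcsin\theta$. So $\kappa(\theta)=\theta+O((1-\theta)^{3/2})$, and induction in (4) gives
$$K_0(x,x')=\langle x,x'\rangle+O(|x-x'|^3),\qquad K_1(x,x')=L+1+O(|x-x'|).$$
Hence, for points within distance $O(r)$ of each other and coefficients with $\sum_a|\lambda_a|=O(1)$,
$$\Big\|\sum_a\lambda_aK_0(\cdot,x_a)\Big\|_{\mathcal H_0}^2=O(r^3)\ \text{ if }\sum_a\lambda_ax_a=0,\qquad\|K_i(\cdot,x)-K_i(\cdot,x')\|^2_{\mathcal H_i}=O(r).\tag{19}$$

**Bumps.** All power series in (4) have nonnegative coefficients, and $\kappa'(0)=\frac12$. Therefore $k_0\ge2^{1-L}\kappa$ and $k_1\ge2^{1-L}\theta\kappa'$ coefficientwise. The odd coefficients of $\arcsin$ are of order $p^{-3/2}$. So the part $k_i^{\ge p}$ of degree at least $p\ge1$ satisfies $k_i^{\ge p}(1)\ge cp^{-\nu_i/2}$.

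The PSD kernel $B_p(x,x')=k_i^{\ge p}(\langle x,x'\rangle)/k_i^{\ge p}(1)$ equals one on the diagonal, vanishes on orthogonal pairs, and satisfies
$$|B_p(x,x')|\le e^{-p\,\delta(x,x')^2},\qquad K_i\succeq cp^{-\nu_i/2}B_p.\tag{20}$$
Here $\delta(x,x')=\sqrt{1-|\langle x,x'\rangle|}=\min_\pm|x\pm x'|/\sqrt2$ is a pseudometric. The second inequality implies
$$\Big\|\sum_a\lambda_aB_p(\cdot,x_a)\Big\|^2_{\mathcal H_i}\le Cp^{\nu_i/2}\sum_{a,a'}\lambda_a\lambda_{a'}B_p(x_a,x_{a'}).\tag{21}$$
Using high powers to make a Gram matrix nearly diagonal is a standard device; see [23].

**Low-rank approximation.** For every finite-dimensional subspace $\mathcal V\subset\mathcal H_i$, Ky Fan's principle gives
$$V_i(u)\le\frac{\dim\mathcal V}u+\mathbb E_x\operatorname{dist}\big(K_i(\cdot,x),\mathcal V\big)^2.\tag{22}$$

### D.2 Three components

The task is an equal mixture of at most two of the following components, placed in orthogonal subspaces. Fix $d\in\{1,2,\dots,\infty\}$ and put $\omega=3/d$.

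**Component Z: rare inputs, with parameter $\zeta\in(0,1)$.** Choose unit vectors $z_j$ with $\delta(z_l,z_j)\ge cj^{-1/d}$ for $l<j$. For finite $d$, farthest-point selection on $\mathbb S^d$ achieves this by a volume bound. For $d=\infty$, take them orthonormal.

Give $z_j$ mass $\pi_j\propto j^{-1/(1-\zeta)}$ and a target value $\pm1$. On each dyadic block $J\le j<2J$, choose the signs so that the restriction $h$ of $f^*$ to the block satisfies
$$\langle h,T_1h\rangle\le(L+1)\pi_J\|h\|^2.$$
This is possible because independent random signs satisfy the bound on average.

**Component F: a set of dimension $D>0$.** Take a compact set $F$ in a small cap of a finite-dimensional sphere, whose maximal $r$-separated subsets have size of order $r^{-D}$. A bi-Lipschitz copy of a self-similar Cantor set will do. Let $X_j$ be a maximal $2^{-j}$-separated subset. Mix the uniform laws on the $X_j$ with weights proportional to $j^{-2}$. The target is zero here.

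**Component W: oscillation on a circle, with parameter $b\in[0,1]$.** Give $w_j=(\cos2^{-j},\sin2^{-j})$, $j\ge1$, mass proportional to $j^{-2}$ and target value $(-1)^j2^{-3bj/2}$.

Let $f_Z,f_W$ be the restrictions of $f^*$ to Z and W, extended by zero.

**Lemma 3.** *Omitting the terms and statements that concern absent components:*

(a) $V_i(u)\lesssim u^{-\zeta}+u^{-\nu_i/(\nu_i+D)}+u^{-1}$;

(b) $N_1(u)\gtrsim u^{D/(1+D)}$;

(c) $q_i(f_Z,u)\lesssim u^{-\zeta+\omega}$ *and* $q_1(f^*,u)\gtrsim u^{-\zeta}$;

(d) $q_i(f_W,u)\lesssim u^{-3b/\nu_i}+u^{-1}$ *and* $q_0(f^*,u)\gtrsim u^{-b}$.

*Proof.* (a) Apply (22) to the span of the kernel sections at the following points.

On Z, take the first $\lceil u^{1-\zeta}\rceil$ points. The remaining mass is $O(u^{-\zeta})$. On W, take the first $\lceil\log_2u\rceil$ points. By (19), the remaining squared distances are $O(1/u)$.

On F, take an $r$-net. With each net point $x_0$, include the points $x_0\cos r+e_a\sin r$, where $(e_a)$ is an orthonormal tangent basis at $x_0$. Any $x\in F$ within $r$ of $x_0$ is a linear combination of $x_0$ and these points, with bounded coefficients. By (19), F contributes $O(r^{-D}/u+r^{\nu_i})$. Choose $r=u^{-1/(\nu_i+D)}$.

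(b) Take $i=1$ and $p=j^24^j$ in (20). For large $j$, Gershgorin's theorem shows that the Gram matrix of $B_p$ on $X_j$ dominates $I/2$. So the Gram matrix of $K_1$ dominates $cj^{-1}2^{-j}I$. Each point of $X_j$ has mass at least $cj^{-2}2^{-jD}$. Hence $T_1$ has at least $c2^{jD}$ eigenvalues above $cj^{-3}2^{-j(1+D)}$.

(c) Let $J=\lceil u^{1-\zeta}\rceil$ and $p=\lceil J^{2/d}\log^2u\rceil$. Using the bumps of $K_0$, set $g=\sum_{j\le J}f^*(z_j)B_p(\cdot,z_j)$.

By (20), $g$ matches $f^*$ at $z_1,\dots,z_J$ up to an error smaller than any power of $1/u$. It vanishes on the other components. Also $|g|\le2$ for large $u$, because any point is closer than half the minimal separation to at most one center. Thus $\|f_Z-g\|^2=O(u^{-\zeta})$. By (21), $\|g\|_{\mathcal H_0}^2\lesssim J^{1+\omega}$. The upper bound follows from (9) and $q_1\le q_0$.

For the lower bound, take the dyadic block with $J$ of order $u^{1-\zeta}$. Then $\pi_J$ is of order $1/u$, and $\|h\|^2$ is of order $u^{-\zeta}$. By Cauchy–Schwarz,
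$$q_1(f^*,u)\ge\frac{\langle f^*,h\rangle^2}{\langle h,(I+uT_1)h\rangle}\ge\frac{\|h\|^2}{1+(L+1)u\pi_J}\ge cu^{-\zeta}.$$

(d) Let $J=\lceil\nu_i^{-1}\log_2u\rceil$ and $p_j=\lceil4^j\log^2u\rceil$. Using the bumps of $K_i$, set $g=\sum_{j\le J}f^*(w_j)B_{p_j}(\cdot,w_j)$. We have $\delta(w_j,w_l)\ge c2^{-j}$ for all $l\ne j$, so (20) gives $\|f_W-g\|^2=O(2^{-3bJ})$. By (21) and the triangle inequality, $\|g\|^2_{\mathcal H_i}\lesssim1+2^{(\nu_i-3b)J}$. This proves the upper bound.

For the lower bound, let $j=\lceil\frac13\log_2u\rceil$. There are $\lambda,\lambda'\in(0,1)$ with $w_{j+1}=\lambda w_j+\lambda'w_{j+2}$. Put
$$\ell(g)=g(w_{j+1})-\lambda g(w_j)-\lambda'g(w_{j+2}).$$
The signs of $f^*$ alternate, so $\ell(f^*)^2\ge cu^{-b}$. For $g\in\mathcal H_0$, (19) gives $\ell(g)^2\le C\|g\|_{\mathcal H_0}^2/u$. The masses of the three points give $\ell(f^*-g)^2\le Cj^2\|f^*-g\|^2$. By (9), $u^{-b}\le Cj^2q_0(f^*,u)$. $\square$

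### D.3 Completing the proof

**Case $\gamma_*\ge\beta_*$.** Use W with $b=\beta_*$. If $0<\gamma_*<1$, add Z with $\zeta=\gamma_*$. Recall that $\sqrt{q_i(\cdot,u)}$ is a norm and that $\gamma_*\le3\beta_*$. Lemma 3 and (12) then give
$$u^{-\beta_*}\lesssim a_0(u)\lesssim u^{-\beta_*+\omega},\qquad a_1(u)+V_1(u)\lesssim u^{-\gamma_*+\omega}.$$
By (17), $\beta\in[\beta_*-\omega,\beta_*]$. By (14) with $t=n$, $\gamma\ge\gamma_*-\omega$.

It remains to show $\gamma\le\gamma_*$. For $0<\gamma_*<1$, this follows from (17) and Lemma 3(c). For $\gamma_*=1$ it holds by definition. For $\gamma_*=0$ we have $\beta=0$, and it follows from Theorem 3.

**Case $\gamma_*<\beta_*$.** Here (5) forces $0<\gamma_*<\beta_*<1$. Put $\eta=1+\beta_*-\beta_*/\gamma_*$. By (5),
$$\frac{\beta_*}{3-2\beta_*}\le\eta<\beta_* .$$
Use Z with $\zeta=\beta_*$ and F with $D=1/\eta-1$. The lower bound on $\eta$ says exactly that $3/(3+D)\ge\beta_*$. Lemma 3 and (12) give
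$$u^{-\beta_*}\lesssim a_1(u)\le a_0(u)\lesssim u^{-\beta_*+\omega},\qquad V_1(u)\lesssim u^{-\eta},\qquad N_1(u)\gtrsim u^{1-\eta}.$$
Again $\beta\in[\beta_*-\omega,\beta_*]$. Let $t_n=n^{\gamma_*/\beta_*}\le n$, so that $t_n^{-\beta_*}=t_n^{1-\eta}/n=n^{-\gamma_*}$. Inequality (14) at $t_n$ gives $\gamma\ge\gamma_*-\omega$.

For every $t\ge t_n$, (16) gives $\mathcal G_n(t)\gtrsim n^{-\gamma_*}$. For $t\le t_n$, fix $\epsilon>\omega/(1-\beta_*)$ and use (15) with $M=t_n^\epsilon$:
$$\mathcal G_n(t)\ge a_1(t_n^{1+\epsilon})-2t_n^{-\epsilon}a_1(t_n)\gtrsim n^{-\gamma_*(1+\epsilon)}.$$
The choice of $\epsilon$ makes the subtracted term smaller than the first by a power of $n$. Both lower bounds are uniform in $t$. Hence $\gamma\le\gamma_*(1+\omega/(1-\beta_*))$, even with unlimited training time.

In both cases, $d=\infty$ gives $\omega=0$ and the exact pair $(\beta_*,\gamma_*)$. Letting a finite $d$ grow gives the finite-dimensional statement. $\square$

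## E. Full Proof of Theorem 5

For the network (4), recursion (1) reads $\Sigma^{(0)}_\rho=\rho\theta$ and $\Sigma_\rho^{(l)}=\rho\,\kappa(\Sigma^{(l-1)}_\rho)$. This is a power series in $(\rho,\theta)$ with nonnegative coefficients, and $\kappa'(1)<\infty$ because $\phi$ is Lipschitz. So Theorem 1(i) holds, the kernels are bounded, and $K_0\preceq K_1$. In particular, (12)–(17) and (22) apply.

**Sufficiency.** If the $\hat\phi_p$ decay faster than every power, all derivatives of $\kappa$ are bounded on $[0,1]$. So are all $\rho$-derivatives of $\Sigma^{(L)}_\rho$ at $\theta=1$. As in Step 4 of Appendix A, (3) holds for every $\alpha$. Theorem 3 gives $\beta=\gamma$.

**Necessity.** Otherwise, some derivative of $\kappa$ is infinite at $1$. Write $k_0^{(L)}=\sum_pb_p\theta^p$, so that $\sum_pb_p=1$. All terms in the chain rule are nonnegative and $\kappa'(1)>0$, so the same derivative of $k_0^{(L)}$ is infinite at $1$. Hence there is an integer $m\ge1$ such that $b_M\ge M^{-m}$ for infinitely many $M$. By induction in (4), the $p$-th coefficient of $k_1^{(L)}$ is at least $pb_p$.

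Let $k=2m+1$. For a large such $M$ and orthonormal $e_0,\dots,e_k$, consider the cluster of unit vectors
$$x_\epsilon=\sqrt{1-\tfrac k{2M}}\ e_0+\tfrac1{\sqrt{2M}}\sum_{a=1}^k\epsilon_ae_a,\qquad\epsilon\in\{\pm1\}^k.$$
Points at Hamming distance $l$ have inner product $1-l/M$. Under the uniform law on the cluster, the parity $\chi(x_\epsilon)=\prod_a\epsilon_a$ is an eigenfunction of the kernel $\langle x,x'\rangle^p$, with eigenvalue
$$\Delta_p=2^{-k}\sum_{l=0}^k\binom kl(-1)^l(1-l/M)^p.$$
By the mean value theorem for finite differences, $0\le\Delta_p\le\min\{1,(p/M)^k\}$. Also $\Delta_M\to2^{-k}(1-e^{-1})^k$ as $M\to\infty$.

Let $\lambda_0,\lambda_1$ be the eigenvalues of $\chi$ for $K_0,K_1$. Then $\lambda_0=\sum_pb_p\Delta_p\ge cM^{-m}$, and $\lambda_0\to0$ by dominated convergence. The terms with $p\le\sqrt M$ contribute at most $M^{-m-1/2}=o(\lambda_0)$. Therefore, for large $M$,
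$$\lambda_1\ge\tfrac12\sqrt M\,\lambda_0\ge c\,\lambda_0^{1-1/(2m)}.\tag{23}$$

Choose such clusters for $j=1,2,\dots$ in mutually orthogonal subspaces, with eigenvalues $\lambda_{i,j}$ and $\lambda_{0,j}\le2^{-j^2}$. Give cluster $j$ mass $2^{-j}$, spread uniformly, and the target $(2^{-j}\lambda_{1,j})^{1/2}\chi$. Both kernels are constant between different clusters, and $\chi$ has mean zero. So each parity remains an eigenfunction of $T_0$ and $T_1$, and
$$q_i(f^*,u)=\sum_j\frac{4^{-j}\lambda_{1,j}}{1+u\,2^{-j}\lambda_{i,j}}.$$

For $i=1$, this sum is at most $1/u$. Applying (22) to the first $\lceil\log_2u\rceil$ clusters gives $V_1(u)=O(u^{-1}\log u)$. By (12) and (14), $\gamma=1$.

For $i=0$, take $u_j=2^j/\lambda_{0,j}\ge2^{j^2}$. By (23),
$$a_0(u_j)\ge\tfrac124^{-j}\lambda_{1,j}\ge u_j^{-1+1/(2m)-o(1)}.$$
By (17), $\beta\le1-1/(2m)<\gamma$. $\square$
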